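# The limits of automatic unitarity for barycentric rational approximants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barycentric rational approximants that minimize a linearized error are automatically unitary for unimodular data at real nodes, as shown by Jawecki and Singh. We determine how far this extends to unitary matrices, for non-degenerate block approximants with a regular denominator and at least two support nodes. A set of unitary matrices that do not all agree on some non-zero vector has this property if and only if it lies, up to unitary equivalence, in a direct sum of Hurwitz–Radon spheres. Thus, unitarity is conserved for $\mathrm{SU}(2)$, but not for $\mathrm U(2)$, $\mathrm O(2)$ or $\mathrm{SO}(3)$. For a unitary $2\times2$ trigonometric polynomial with $F(0)=I$, non-commuting values and non-constant determinant, the interpolatory approximant is non-unitary for almost all nodes, provided there are at least as many test nodes as support nodes. We also show that a linear, data-independent representation which enforces unitarity with $m$ support nodes interpolates a set of $d\times d$ data of positive measure at no more than $m+(m-1)/d^2$ nodes, instead of $2m-1$. This bound is sharp.

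## 1 Introduction

Propagators of quantum systems and scattering matrices of lossless networks are unitary matrices depending on a real parameter. For a rational approximation $R$ to such a function, it is desirable to have
$$R(x)^*R(x)=I,\qquad x\in\mathbb R. \tag{$\star$}$$

In the scalar case this property comes for free. Jawecki and Singh [JS24] prove it, under non-degeneracy assumptions, for three types of barycentric approximants to $\mathrm e^{\mathrm ix}$ with $m$ support nodes:

- (i) interpolants at $2m-1$ nodes,
- (ii) approximants which interpolate at the support nodes and minimize a linearized error at test nodes, as in the AAA method [NST18], and
- (iii) non-interpolatory minimizers of a linearized error, as in the AAA–Lawson method [NT20].

Their arguments apply to any unimodular data. They also give a Cayley-type representation, in which the numerator is the conjugate of the denominator, that enforces $(\star)$ at no loss of accuracy. Subsequent work on unitary best approximation [JS23, Ja24, Ja25] remains scalar.

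All three types have counterparts for $d\times d$ matrices, introduced for types (ii) and (iii) by Gosea and Güttel [GG21] in connection with the block-AAA method. Type (i) is still unitary, for the same reason as in the scalar case. In the present paper we find the exact range of validity of the remaining results.

For types (ii) and (iii) the answer is given by *Hurwitz–Radon spaces*, i.e., real-linear spaces of matrices which consist of multiples of unitary matrices. Unitarity is conserved for data in direct sums of such spaces and, apart from a vacuous case, for no other set of data. The positive part includes $\mathrm{SU}(2)$ and spheres of every dimension. Its proof does not use the conjugation symmetry behind [JS24], but rests on positive semidefinite matrix polynomials. The negative part shows that the largest admissible manifolds in the $d^2$-dimensional group $\mathrm U(d)$ have dimension $\lfloor 3d/2\rfloor$.

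The dividing line is easily crossed. Let $A$ and $B$ be non-commuting Hermitian $2\times2$ matrices, and consider
$$F(x)=\mathrm e^{\mathrm ixA}\mathrm e^{\mathrm ixB}, \tag{1.1}$$
the propagator of a two-level system in a rotating field. If $\operatorname{tr}(A+B)=0$, all non-degenerate approximants are unitary. Otherwise, the approximant of type (ii) with $m\ge2$ support nodes and at least $m$ test nodes is non-unitary for almost all nodes, however short the interval that contains them.

Rational matrix interpolation is a classical subject [BGR90], and rational curves on spheres are studied in geometric design [DHJ93, Gf99]. To our knowledge, the unitarity of block least-squares approximants has not been considered before. Our main tools, the spectral factorization of matrix polynomials and the perturbation theory of spectral subspaces, are classical.

**Outline of the paper.** Section 2 introduces the approximants and sets of Hurwitz–Radon type. In Section 3 we prove unitarity for these sets. Section 4 gives a counterexample for other data and the full characterization, Theorem 7. In Section 5, Theorem 9, we determine the cost of enforcing unitarity by a Cayley-type representation. Section 6 concerns the block-AAA method and functions such as (1.1), see Theorem 10. Two longer arguments are deferred to Appendices A and B.

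## 2 Block barycentric rational representation

Throughout, $m\ge2$, and $y_1,\dots,y_m\in\mathbb R$ are distinct support nodes. We consider $R=ND^{-1}$ with
$$N(x)=\sum_{j=1}^m\frac{\alpha_j}{x-y_j},\qquad D(x)=\sum_{j=1}^m\frac{\beta_j}{x-y_j},\qquad \alpha_j,\beta_j\in\mathbb C^{d\times d}.$$
With $\ell(x)=\prod_j(x-y_j)$, the products $\ell N$ and $\ell D$ range over all matrix polynomials of degree $\le m-1$.

We call the approximant *regular* if $\det D\not\equiv0$. A regular approximant is *unitary* if $N^*N=D^*D$ on the real axis. It is then bounded there, so that it has no real poles and satisfies $(\star)$. In [GG21] the denominator is placed on the left, which amounts to transposing the data.

For type (i), the polynomial $\ell^2(N^*N-D^*D)$ has degree $\le2m-2$ and vanishes at $2m-1$ nodes. Hence regular interpolants of unitary data are unitary.

**Linearized errors.** Let $x_1,\dots,x_n\in\mathbb R$ be distinct test nodes with weights $\mu_k>0$ and data $F_k\in\mathrm U(d)$. The approximant of type (iii) minimizes
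$$\sum_{k=1}^n\mu_k\|N(x_k)-F_kD(x_k)\|_{\mathrm F}^2 \tag{2.1}$$
subject to $\sum_j(\alpha_j^*\alpha_j+\beta_j^*\beta_j)=I$. As in [JS24], a test node may coincide with a support node $y_j$, and its residual is then $\alpha_j-F_k\beta_j$.

For type (ii), test and support nodes are disjoint, and data $f_j\in\mathrm U(d)$ are also given at the support nodes. We set $\alpha_j=f_jW_j$ and $\beta_j=W_j$, and minimize (2.1) over $W=[W_1;\dots;W_m]$ with $W^*W=I$. Here, (2.1) equals $\|LW\|_{\mathrm F}^2$, where $L$ is the Loewner matrix with blocks
$$L_{kj}=\mu_k^{1/2}\,\frac{F_k-f_j}{x_k-y_j}.$$

In both cases (2.1) is the sum, over the $d$ columns of coefficients, of one Hermitian form. We denote its *Gram matrix* by $G$, so that $G=L^*L$ for type (ii), and its eigenvalues by $\lambda_1\le\lambda_2\le\cdots$. A minimizer consists of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$, and $R$ depends only on their span.

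The problem is *non-degenerate* if $\lambda_d<\lambda_{d+1}$. The span is then unique and depends continuously on $G$. Note that regularity is an open condition on the span, and that $N^*N=D^*D$ is a closed one.

**Sets of Hurwitz–Radon type.** A *Hurwitz–Radon space* is a non-zero real-linear space $\mathcal S\subset\mathbb C^{d\times d}$ such that $T^*T=|T|^2I$, with a number $|T|\ge0$, for all $T\in\mathcal S$. The norm $|T|$ belongs to the inner product $\langle S,T\rangle=d^{-1}\operatorname{Re}\operatorname{tr}(S^*T)$, and $\mathcal S\cap\mathrm U(d)$ is the unit sphere of $\mathcal S$. Examples of such spheres are $\mathrm U(1)$, $\mathrm{SU}(2)$, and the unit sphere in the real span of any number of anticommuting Hermitian unitary matrices.

A non-empty set $\Sigma\subset\mathrm U(d)$ is of *Hurwitz–Radon type* if, after multiplication from the left and right by fixed unitary matrices, its elements are block diagonal, and for each $i$ the $i$th blocks lie in one Hurwitz–Radon space. Such a multiplication acts on the approximants in the same way as on the data, and does not affect any of our questions.

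**Proposition 1.** *The set $\Sigma$ is of Hurwitz–Radon type if and only if*
$$S_1^*S_2+S_2^*S_1\ \text{ commutes with }\ S_1^*S_3\qquad\text{for all }S_1,S_2,S_3\in\Sigma. \tag{2.2}$$
*If (2.2) holds and $I\in\Sigma$, the blocks may be taken to be the irreducible constituents of $\Sigma$.*

*Proof.* In a Hurwitz–Radon space, $S_1^*S_2+S_2^*S_1$ is scalar by polarization. This shows that (2.2) is necessary.

Conversely, we may assume $I\in\Sigma$. Then $S_1^*S_2+S_2^*S_1$ commutes with $S_1^*$ and with $S_1^*S_3$, hence with every $S_3\in\Sigma$. Decompose $\mathbb C^d$ orthogonally into irreducible invariant subspaces of $\Sigma$. By Schur's lemma, $S_1^*S_2+S_2^*S_1$ is scalar on each of them. Thus, so is $T^*T$ for every real linear combination $T$ of elements of $\Sigma$. ∎

**Corollary 2.** *A subset of $\mathrm U(2)$ containing $I$ is of Hurwitz–Radon type if and only if its elements commute or it lies in $\mathrm{SU}(2)$.*

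*Proof.* Both conditions are clearly sufficient. A non-commuting set of Hurwitz–Radon type is irreducible, so that all $S_1^*S_2+S_2^*S_1$ are scalar. A non-scalar matrix in $\mathrm U(2)$ with scalar Hermitian part has eigenvalues $\mathrm e^{\pm\mathrm i\theta}$, and thus determinant one. Taking $S_1=I$, this applies to every non-scalar $S\in\Sigma$. If $\mathrm e^{\mathrm i\phi}I\in\Sigma$, it also applies to $\mathrm e^{-\mathrm i\phi}S$, which gives $\mathrm e^{2\mathrm i\phi}=1$. ∎

## 3 Unitarity for data of Hurwitz–Radon type

We make use of the following factorization theorem [Ya70, CLR80]. If a matrix polynomial $\Pi$ of degree $\le2m-2$ is Hermitian positive semidefinite on $\mathbb R$, then
$$\Pi(x)=\sum_i\gamma_i(x)\gamma_i(x)^*,\qquad x\in\mathbb R, \tag{3.1}$$
for finitely many vector polynomials $\gamma_i$ of degree $\le m-1$.

**Proposition 3.** *Consider a problem of type (ii) or (iii) with all data in a Hurwitz–Radon space $\mathcal S\subset\mathbb C^{d\times d}$.*

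- *(a) The eigenvalue $\lambda_1$ of $G$ has multiplicity at least $d$.*
- *(b) If the multiplicity is $d$, the approximant is regular and unitary. More precisely, $R=T/s$, where $s$ and $T$ are polynomials of degree $\le2m-2$ with coefficients in $\mathbb R$ and $\mathcal S$, respectively, and $|T(x)|=s(x)$ on $\mathbb R$.*
- *(c) If the multiplicity exceeds $d$, there still exists a regular minimizer of this form.*

*Proof.* We identify a column of coefficients with the corresponding column $\gamma=[u;v]$ of $[\ell N;\ell D]$. Let $\mathcal V$ denote the eigenspace of $\lambda_1$ under this identification. For $F\in\mathrm U(d)$ set
$$\Phi(F)=\begin{bmatrix}I&-F\\-F^*&I\end{bmatrix},\qquad\text{so that}\quad\gamma^*\Phi(F)\gamma=\|u-Fv\|_2^2 .$$
For Hermitian matrix polynomials $\Pi$ we define the linear functionals
$$\mathcal E(\Pi)=\sum_k\tilde\mu_k\operatorname{tr}\big(\Phi(F_k)\Pi(x_k)\big),\qquad
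\mathcal N(\Pi)=\sum_j\kappa_j\operatorname{tr}\Pi(y_j),\qquad
\mathcal C(\Pi)=\sum_j\operatorname{tr}\big(\Phi(f_j)\Pi(y_j)\big).$$
Here, $\tilde\mu_k=\mu_k/\ell(x_k)^2$, with $\ell'$ in place of $\ell$ if $x_k$ is a support node. For type (iii) we take $\kappa_j=\ell'(y_j)^{-2}$ and replace $\mathcal C$ by $0$. For type (ii) we take $\kappa_j=\ell'(y_j)^{-2}/2$.

A column $\gamma$ is then admissible if and only if $\mathcal C(\gamma\gamma^*)=0$. In that case its squared error is $\mathcal E(\gamma\gamma^*)$, and the squared norm of its coefficients is $\mathcal N(\gamma\gamma^*)$.

Let $\mathcal A$ be the real-linear space of the matrices
$$\Pi=\begin{bmatrix}sI&T\\T^*&sI\end{bmatrix},\qquad s\in\mathbb R,\quad T\in\mathcal S, \tag{3.2}$$
and let $\mathcal P$ be the orthogonal projection of the Hermitian matrices onto $\mathcal A$ in the trace inner product. The matrix (3.2) has eigenvalues $s\pm|T|$, each $d$ times, and $\operatorname{tr}(\Phi(F)\Pi)=2d(s-\langle F,T\rangle)$. Hence it is positive semidefinite if and only if this trace is non-negative for all $F\in\mathcal S\cap\mathrm U(d)$.

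For such $F$, the matrix $\Phi(F)$ is positive semidefinite and lies in $\mathcal A$, as does the identity. It follows that $\mathcal P$ preserves positive semidefiniteness, and that applying $\mathcal P$ to the coefficients of a polynomial leaves $\mathcal E$, $\mathcal N$ and $\mathcal C$ unchanged.

Let $\mathcal K$ be the cone of polynomials of degree $\le2m-2$ with coefficients in $\mathcal A$ which are positive semidefinite on $\mathbb R$. Factorize $\Pi\in\mathcal K$ as in (3.1). We have $\mathcal C(\Pi)\ge0$, with equality only if all $\gamma_i$ are admissible. In that case $\mathcal E(\Pi)\ge\lambda_1\mathcal N(\Pi)$, with equality only if all $\gamma_i\in\mathcal V$. Therefore,
$$\mathcal K_0=\{\Pi\in\mathcal K:\ \mathcal C(\Pi)=0,\ \mathcal E(\Pi)=\lambda_1\mathcal N(\Pi)\}$$
is a face of $\mathcal K$. It contains the non-zero polynomial $\mathcal P(\gamma\gamma^*)$ for any $0\ne\gamma\in\mathcal V$.

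Take $0\neq\Pi\in\mathcal K_0$, with entries $s(x)$ and $T(x)$ as in (3.2). The range of $\Pi(x)$ is spanned by the vectors $\gamma_i(x)$, so that
$$\operatorname{rank}\Pi(x)\le\dim\mathcal V .$$
This rank is $d$ if $|T(x)|=s(x)>0$, and $2d$ if $|T(x)|<s(x)$. This proves (a), and shows that $|T|\equiv s$ if $\dim\mathcal V=d$. If $\dim\mathcal V>d$, we choose $\Pi$ on an extreme ray of the closed pointed cone $\mathcal K_0$. This ray is also extreme in $\mathcal K$, and Proposition 12 in Appendix A gives $|T|\equiv s$ again.

In both cases, the range of $\Pi(x)$ for $s(x)>0$ consists of the vectors $[T(x)v/s(x);\,v]$ with $v\in\mathbb C^d$. Fix one such $x$ and select $d$ of the $\gamma_i$ which are linearly independent at $x$. Their span lies in $\mathcal V$, and thus yields a minimizer. It is regular and satisfies $N=(T/s)D$, which proves (b) and (c). ∎

For $\mathcal S=\mathbb C$ this recovers the unitarity results of [JS24]. The proof uses that the barycentric normalization is a sum of point evaluations, just like the error.

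**Corollary 4.** *For data in a set of Hurwitz–Radon type, every non-degenerate regular approximant of type (ii) or (iii) is unitary.*

*Proof.* We may assume that the data are block diagonal with blocks of sizes $d_i$, each in a Hurwitz–Radon space. Up to a permutation, $G$ is the direct sum of the Gram matrices $G_i$ of these blocks. The span of the minimizer is a spectral subspace, and hence a direct sum $\bigoplus_i\mathcal W_i$ of spectral subspaces of the $G_i$.

Since $\operatorname{rank}D(x)\le\sum_i\min(d_i,\dim\mathcal W_i)$, regularity forces $\dim\mathcal W_i=d_i$. Moreover, $\mathcal W_i$ contains the lowest eigenspace of $G_i$, and by Proposition 3(a) it equals this eigenspace. Proposition 3(b) now applies to each block. ∎

## 4 Loss of unitarity for all other data

### 4.1 An example

We first show that for other data the deviation from $(\star)$ can be arbitrarily large.

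**Example 5.** Let $d=m=n=2$, with unit weights and a parameter $z>1$. At the support nodes $-1$ and $1$ we prescribe $I$ and $-I$. At the test nodes $0$ and $z$ we prescribe $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $\operatorname{diag}(1,-1)$. With $p=4/(z+1)^2$ and $q=4/(z-1)^2$, the Gram matrix of type (ii) is
$$G=\begin{bmatrix}2&0&0&-2\\0&2+p&2&0\\0&2&2+q&0\\-2&0&0&2\end{bmatrix}.$$
The outer $2\times2$ block has eigenvalues $0$ and $4$. The inner block has one eigenvalue $\lambda<\min(3,q)$ and one larger than $4$, so that the problem is non-degenerate. Up to scaling of the columns,
$$W_1=I,\qquad W_2=\begin{bmatrix}0&-b\\1&0\end{bmatrix},\qquad b=\frac2{2+q-\lambda}\in(0,1).$$
Setting $\sigma=(x+1)/(x-1)$, we obtain
$$R(x)=\frac{(1-b\sigma^2)I-2\sigma W_2}{1+b\sigma^2}.$$
At the real point where $\sigma=b^{-1/2}$ we have $\|R(x)\|_2=b^{-1/2}$. This tends to infinity as $z\to1$.

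### 4.2 Nearly block diagonal Gram matrices

For type (ii), let $J$ be the Hermitian matrix with blocks $J_{jl}=I-f_j^*f_l$. Then
$$\lim_{x\to\infty}x^2\,(D^*D-N^*N)(x)=W^*JW, \tag{4.1}$$
so that $W^*JW=0$ is necessary for unitarity. We proceed to compute this matrix to first order.

**Proposition 6.** *Let $G(t)=\operatorname{diag}(Q_1,\dots,Q_m)+tG'+O(t^2)$ be Hermitian, with blocks of size $d$. Fix $j$, and assume that $Q_j$ shares no eigenvalue with any other $Q_l$. For small $t$, the spectral subspace of $G(t)$ for the eigenvalues near those of $Q_j$ has a basis $W(t)$ with $W_j=I$ and $W_l=tX_l+O(t^2)$ for $l\ne j$, where*
$$Q_lX_l-X_lQ_j=-G'_{lj}. \tag{4.2}$$
*Moreover, $W(t)^*JW(t)=t\Delta_j+O(t^2)$ with*
$$\Delta_j=\sum_{l\ne j}\big(J_{jl}X_l+(J_{jl}X_l)^*\big). \tag{4.3}$$

*Proof.* The spectral projection changes by $O(t)$ [Ka76, Chapter II]. Hence there is a basis with $W_j=I$ and $W_l=O(t)$. Write $G(t)W=W\Lambda$. The $j$th block row gives $\Lambda=Q_j+O(t)$, and the $l$th block row then gives $Q_lW_l-W_lQ_j=-tG'_{lj}+O(t^2)$. The Sylvester operator on the left is invertible, which yields (4.2). Finally, (4.3) follows from $J_{jj}=0$. ∎

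### 4.3 The characterization

We say that $\Sigma$ has a *constant vector* if $Sv$ is independent of $S\in\Sigma$ for some $v\ne0$. In that case the error vanishes on all columns $[pSv;\,pv]$, where $p$ is a scalar polynomial of degree $\le m-1$. The span of a non-degenerate minimizer contains these columns, and so it is never regular. We exclude this vacuous case.

**Theorem 7.** *Fix $m\ge2$ support nodes and a non-empty set $\Sigma\subset\mathrm U(d)$ without a constant vector. The following statements are equivalent.*

- *(a) $\Sigma$ is of Hurwitz–Radon type.*
- *(b) For all test nodes, weights and data in $\Sigma$, every non-degenerate regular approximant of type (ii) is unitary.*
- *(c) The same holds for type (iii).*

*Proof.* Corollary 4 shows that (a) implies (b) and (c).

*(c) implies (b).* Given a non-degenerate problem of type (ii) with a regular minimizer, add each $y_j$ as a test node with value $f_j$ and weight $1/t$. Multiplied by $t$, the Gram matrix of type (iii) has the form $G_\infty+tG_0$, where $G_\infty\ge0$ has the kernel $\{\alpha_j=f_j\beta_j\text{ for all }j\}$. The compression of $G_0$ to this kernel is unitarily equivalent to $L^*L/2$.

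By first-order perturbation theory for the multiple eigenvalue zero [Ka76, Section II.2.3], the problem of type (iii) is non-degenerate for small $t>0$, and its minimizing subspace converges to the one of type (ii). It is therefore regular for small $t$, and unitary by (c). Unitarity carries over to the limit.

*(b) implies (a).* We verify (2.2). After multiplying $\Sigma$ by $S_1^*$, the three matrices become $I$, $U=S_1^*S_2$ and $V=S_1^*S_3$. We choose $f_2=U$, and $f_j=I$ for $j\ne2$.

For $f\in\Sigma$, let $\mathcal Q_f$ be the convex cone generated by the matrices $(S-f)^*(S-f)$ with $S\in\Sigma$. Since there is no constant vector, $\mathcal Q_f$ contains a positive definite matrix.

A test node $y_j+\eta$ with value $S$ and weight $c\eta^2$ contributes, in the limit $\eta\to0$, the matrix $c(S-f_j)^*(S-f_j)$ to the $j$th diagonal block of $G$, and nothing to the other blocks. Thus, for any $Q_j\in\mathcal Q_{f_j}$ and $t>0$, the matrix
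$$G(t)=\operatorname{diag}(Q_1,\dots,Q_m)+tG'$$
is a limit of Gram matrices, where $G'$ is the contribution of one further test node $z$ with value $V$. In particular,
$$G'_{21}=\frac{E}{(z-y_1)(z-y_2)},\qquad E=(V-U)^*(V-I).$$

Take all $Q_j$ positive definite, with $Q_1=\tau P_1$ and $Q_2=P_2$. For small $\tau>0$, the eigenvalues of $Q_1$ lie below those of the other blocks. For small $t$, the subspace in Proposition 6 with $j=1$ then belongs to the $d$ smallest eigenvalues of $G(t)$, and these are separated from the rest. It is regular, since $W_1=I$.

By (b) and continuity we have $W(t)^*JW(t)=0$, and hence $\Delta_1=0$. As $J_{1l}=0$ for $l\ne2$, this means that
$$(I-U)X\ \text{ is skew-Hermitian, where }\ P_2X-\tau XP_1=E. \tag{4.4}$$
The solution $X$ is a rational function of $\tau$. Therefore, (4.4) remains true for large $\tau$, where
$$X=-\sum_{r\ge0}\tau^{-r-1}P_2^{\,r}EP_1^{-r-1}.$$
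Comparing coefficients, and multiplying by $P_1^{r+1}$ on both sides, we find that
$$P_1^{r+1}(I-U)P_2^{\,r}E\ \text{ is skew-Hermitian for all } r\ge0. \tag{4.5}$$

No inverses occur in (4.5), and so it extends by continuity to all $P_1\in\mathcal Q_I$ and $P_2\in\mathcal Q_U$. Both cones contain $P=(I-U)^*(I-U)=2I-U-U^*$, which commutes with $U$. With $P_1=P_2=P$ and $r=0,1$, we see that $K=P(I-U)E$ and $P^2K$ are both skew-Hermitian. Thus, $K$ commutes with $P^2$, and hence with $P$.

We now pass to an orthonormal basis in which $U=\operatorname{diag}(u_1,\dots,u_d)$. Consider indices with $\operatorname{Re}u_i\ne\operatorname{Re}u_k$, ordered such that $u_i\ne1$. Then $K_{ik}=0$, and consequently $E_{ik}=0$. Since $E=I+U^*-V^*-U^*V$, this reads
$$V_{ik}+u_i\overline{V_{ki}}=0. \tag{4.6}$$
Interchanging $S_1$ and $S_2$ replaces $U$ by $U^*$ and $V$ by $U^*V$. For this triple, (4.6) becomes
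$$V_{ik}+u_k\overline{V_{ki}}=0 .$$
As $u_i\ne u_k$, we conclude $V_{ik}=V_{ki}=0$. Hence $V$ commutes with $U+U^*$, which is (2.2). ∎

**Corollary 8.** *Assume that $\Sigma\subset\mathrm U(d)$ has no constant vector.*

- *(a) If $\Sigma$ is a group, the statements of Theorem 7 hold if and only if each irreducible constituent is one-dimensional, or two-dimensional with image in $\mathrm{SU}(2)$. They fail for $\mathrm U(2)$, $\mathrm O(2)$ and $\mathrm{SO}(3)$.*
- *(b) If $\Sigma$ is a submanifold for which they hold, then $\dim\Sigma\le\lfloor3d/2\rfloor$. This bound is attained for every $d$.*

*Proof.* (a) The condition is sufficient by definition. Conversely, by Proposition 1 the real span of an irreducible constituent is a Hurwitz–Radon space. It is also an algebra, and thus a real division algebra. By the theorem of Frobenius its dimension is at most four. By Burnside's theorem its complex span is a full matrix algebra, so that the constituent has size one or two. Corollary 2 completes the argument.

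(b) Let $2^b$ be the largest power of two dividing $e$. A real-linear space of complex $e\times e$ matrices whose non-zero elements are invertible has dimension at most $2b+2$ [ALP65]. Hence a block of size $e$ ranges over a sphere of dimension at most $2b+1\le3e/2$. The bound is attained by $\lfloor d/2\rfloor$ copies of $\mathrm{SU}(2)$, together with one copy of $\mathrm U(1)$ if $d$ is odd. ∎

## 5 Limitations of Cayley-type representations

Where unitarity is not automatic, one may try to build it into the representation. To keep the minimization of (2.1) a singular value problem, the admissible pairs should form a linear space.

In this section, $N$ and $D$ denote the numerator and denominator after multiplication by $\ell$. A *Cayley-type representation* is a real-linear space $\mathcal L$ of pairs $(N,D)$ of $d\times d$ matrix polynomials of degree $\le m-1$, all of which satisfy $N^*N=D^*D$ on $\mathbb R$. It is fixed independently of the data. For $d=1$, the space $\{(\overline D,D)\}$ used in [JS24] is an example.

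Given distinct real nodes $\theta_1,\dots,\theta_M$, we say that $\mathcal L$ *interpolates* $(F_1,\dots,F_M)\in\mathrm U(d)^M$ if some $(N,D)\in\mathcal L$ satisfies $N(\theta_i)=F_iD(\theta_i)$ with $D(\theta_i)$ invertible for all $i$.

Without the restriction to a linear space, an open set of data can be interpolated at $2m-1$ nodes. Indeed, for the data $r(\theta_i)I$, where $r$ is a scalar unitary rational function of exact degree $m-1$, the linear conditions on a column of $(N,D)$ have a solution space of dimension exactly $d$. They thus have full rank, and the solution persists for nearby data.

**Theorem 9.** *There exists a Cayley-type representation which interpolates a subset of $\mathrm U(d)^M$ of positive Haar measure if and only if*
$$M\le m+\frac{m-1}{d^2}. \tag{5.1}$$

*Proof.* For the necessity we may assume $M>m$. Fix a node $\theta_i$, and let $\mathcal L_i$ be the space of the values $(N(\theta_i),D(\theta_i))$. By Fubini's theorem, the image of the map $(N,D)\mapsto ND^{-1}$ on $\mathcal L_i$ has positive measure in $\mathrm U(d)$. By Sard's theorem, its differential is surjective at some point $(N_0,D_0)$.

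Replacing $(N,D)$ by $(D_0N_0^{-1}ND_0^{-1},\,DD_0^{-1})$, we may assume that this point is $(I,I)$. The differential is then $(N,D)\mapsto N-D$, and it maps $\mathcal L_i$ onto the skew-Hermitian matrices.

Let $(X,X)$ lie in its kernel. Polarization of $N^*N=D^*D$ gives
$$X^*(N-D)+(N-D)^*X=0,\qquad (N,D)\in\mathcal L_i .$$
Thus, $X^*K=KX$ for all skew-Hermitian $K$. The choice $K=\mathrm iI$ shows that $X$ is Hermitian, and it follows that $X$ is a real multiple of $I$. Hence $\dim\mathcal L_i=d^2+1$.

A pair in $\mathcal L$ is determined by its values at $m$ nodes, so that $\dim\mathcal L\le m(d^2+1)$. The interpolated data do not change when the pair is scaled. Sard's theorem therefore yields $Md^2\le m(d^2+1)-1$, which is (5.1).

For the sufficiency it is enough to treat $M=m+e$ with $e=\lfloor(m-1)/d^2\rfloor$. Consider the space of the pairs $(qI+\mathrm iH,\,qI-\mathrm iH)$, where $q$ is a real polynomial and $H$ is a polynomial with Hermitian coefficients, both of degree $\le m-1$. The approximant is the Cayley transform of $H/q$. Let $h_1,\dots,h_{d^2}$ be the coordinates of $H$ in a real basis of the Hermitian matrices. We show that the map from $(q,H)$ to the values $h_a(\theta_i)/q(\theta_i)$ has a surjective differential at some point.

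Let $q$ have $m-1$ simple real zeros, none of which is a node. Choose disjoint sets $Z_1,\dots,Z_{d^2}$ of $e$ zeros each, and set $h_a=q\sum_{z\in Z_a}(x-z)^{-1}$. The variation of $h_a/q$ is
$$\frac1q\Big(\delta h_a-\delta q\sum_{z\in Z_a}\frac1{x-z}\Big)=\frac1q\Big(p_a-\sum_{z\in Z_a}\frac{\delta q(z)}{x-z}\Big),$$
with polynomials $p_a$ of degree $\le m-1$. The numbers $\delta q(z)$ and the polynomials $p_a$ can all be chosen independently. For each $a$, the right-hand side is thus an arbitrary polynomial of degree $\le M-1$ over a fixed denominator, and it takes arbitrary values at the $M$ nodes. Hence an open set of data is interpolated. ∎

For $d=1$, the bound (5.1) equals $2m-1$, so that nothing is lost. For $d=2$ it is $(5m-1)/4$, and for $d^2\ge m$ it allows only $m$ nodes, the same number as polynomial interpolation of degree $m-1$.

## 6 Unitarity of the block-AAA method

The counterexamples behind Theorem 7 use special nodes and unrelated values at nearby nodes. We proceed to show that, for $d=2$, unitarity is also lost for typical samples of a fixed smooth function. By a trigonometric polynomial we mean a finite sum $\sum_\nu C_\nu\mathrm e^{\mathrm i\omega_\nu x}$ with arbitrary real frequencies.

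**Theorem 10.** *Let $F\colon\mathbb R\to\mathrm U(2)$ be a trigonometric polynomial with $F(0)=I$, and take the data $f_j=F(y_j)$ and $F_k=F(x_k)$.*

- *(a) If the values of $F$ commute, or if $\det F\equiv1$, then every non-degenerate regular approximant of type (ii) or (iii) is unitary.*
- *(b) Otherwise, fix any $n\ge m\ge2$ and any positive weights. For Lebesgue-almost all $(y_1,\dots,y_m,x_1,\dots,x_n)\in\mathbb R^{m+n}$, the approximant of type (ii) is non-degenerate and regular, and $R(x)$ is unitary for at most finitely many real $x$.*

Part (a) follows from Corollaries 2 and 4, and part (b) is proved in Appendix B. The condition $n\ge m$ cannot be relaxed, since $n=m-1$ is the case of interpolation.

The block-AAA method selects support nodes greedily from a set of sample points, and solves a problem of type (ii) with unit weights in each step. A finite set has only finitely many partitions into support and test nodes. Thus, Theorem 10 applies regardless of this selection.

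**Corollary 11.** *Let $F$ be given by (1.1) with non-commuting Hermitian $A,B\in\mathbb C^{2\times2}$. If $\operatorname{tr}(A+B)=0$, every non-degenerate block-AAA approximant takes values in $\mathrm{SU}(2)$. If $\operatorname{tr}(A+B)\ne0$, then for almost every choice of $M$ sample points in any interval, none of the block-AAA approximants with $2\le m\le M/2$ support nodes is unitary.*

*Proof.* We have $\det F(x)=\mathrm e^{\mathrm ix\operatorname{tr}(A+B)}$, so that the first claim follows from Proposition 3(b). For the second claim it remains to check that the values of $F$ do not commute. If they did, then with $C=A+B$ the matrices $F'(0)=\mathrm iC$ and $F''(0)=-C^2-[A,C]$ would commute. In an eigenbasis of $C$, the identity $[C,[A,C]]=0$ gives $[A,C]=0$, a contradiction. Both arguments also apply to the transpose of $F$, and hence to denominators on the left. ∎

For (1.1), unitarity is restored by splitting off the scalar factor $\mathrm e^{\mathrm ix\operatorname{tr}(A+B)/2}$ and approximating the two factors separately, provided both problems are non-degenerate. We remark that all our statements concern exact arithmetic, and that Theorem 10 does not estimate the size of the deviation from $(\star)$.

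## Appendix A Extreme rays of the cone $\mathcal K$

The following result is needed only for Proposition 3(c). The argument counts points of contact, as in the description of extreme points of polynomial unit balls in [KR66].

**Proposition 12.** *Let $h\ge1$ and $\nu\ge0$. Consider the cone of polynomials $p=(s,T)$ of degree $\le2\nu$ with values in $\mathbb R\times\mathbb R^h$ such that $|T(x)|\le s(x)$ on $\mathbb R$. On every extreme ray of this cone, $|T|\equiv s$.*

*Proof.* Write $\{p,\hat p\}=s\hat s-T\cdot\hat T$. Assume that $p$ spans an extreme ray and that $g=\{p,p\}\not\equiv0$.

We regard $p$ as a binary form of degree $2\nu$. If $s$ vanishes at a point of the real projective line, then the square of a linear form divides both $s$ and $T$, and the quotient spans an extreme ray for $\nu-1$. We may thus assume that $s$ has no such zero. After a rotation of the projective line, we may also assume that $g$ does not vanish at infinity. Then $\deg s=2\nu$, $\deg g=4\nu$, and
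$$g=w^2g_0,$$
where $g_0>0$ on $\mathbb R$, and $w$ has degree $r\le2\nu$ and only real zeros. Note that $s$ and $w$ are coprime.

For $\hat p=(\hat s,\hat T)$ of degree $\le2\nu$, set $Z=s\hat T-\hat sT$. Then $s\hat p=\hat sp+(0,Z)$, so that
$$s\{p,\hat p\}=\hat sg-T\cdot Z,\qquad s^2\{\hat p,\hat p\}=\hat s^2g-2\hat s\,T\cdot Z-|Z|^2. \tag{A.1}$$
We first require that $w$ divides $Z$. These are $hr$ linear conditions, and they imply that $w$ divides $\{p,\hat p\}$. By $r$ further linear conditions we ensure that $w^2$ divides $\{p,\hat p\}$. Then (A.1) shows that $w^2$ divides $T\cdot Z$, and hence also $\{\hat p,\hat p\}$.

The solutions form a space of dimension at least $(h+1)(2\nu+1-r)\ge2$. We can thus choose $\hat p$ which is not a multiple of $p$. Now,
$$\{p\pm\varepsilon\hat p,\,p\pm\varepsilon\hat p\}=w^2(g_0\pm\varepsilon g_1+\varepsilon^2g_2),\qquad\deg g_1,\ \deg g_2\le\deg g_0 .$$
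For small $\varepsilon$ this is non-negative on $\mathbb R$, and $s\pm\varepsilon\hat s>0$. Both $p\pm\varepsilon\hat p$ therefore lie in the cone, which contradicts extremality. ∎

## Appendix B Proof of Theorem 10(b)

We construct a real-analytic function of the nodes which is non-zero only if the assertion holds, and show that it does not vanish identically.

**Step 1: three values of $F$.** We first note that $\det(F(a)-F(b))\not\equiv0$. Otherwise, $I-F(a)$ and $I-F(b)$ would be multiples of orthogonal projections of rank one, with a singular difference. Then one of them vanishes or their ranges agree, so that all values of $F$ would commute.

By Corollary 2, condition (2.2) fails for the range of $F$. Set $U=F(a)^*F(b)$ and $V=F(a)^*F(c)$. By analyticity, for almost all $(a,b,c)$ the matrices $I-U$ and $I-V$ are invertible, and
$$[U+U^*,V]\ne0,\qquad[U,V+V^*]\ne0 .$$
We fix such a triple. The matrices $U+U^*$ and $V+V^*$ then have simple eigenvalues, and their eigenvectors are those of $U$ and $V$, respectively. No eigenvector of one is parallel or orthogonal to an eigenvector of the other, since $U$ and $V$ do not commute.

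Let $K=(I-U)^{-1}$, which satisfies $K^*=I-K=-UK$. With $P=(I-U)^*(I-U)$ and $E=(V-U)^*(V-I)$ we have
$$Y:=(I-U)P^{-1}E=K^*(I-V^*)-K(I-V),\qquad Y+Y^*=[K,V+V^*]. \tag{B.1}$$
The last matrix is Hermitian, traceless and non-zero. Being of size two, it is invertible.

**Step 2: a polynomial test.** Let $G$ and $C$ be Hermitian of size $2m$. On $\Lambda^2\mathbb C^{2m}$ we define
$$\widetilde G(v\wedge w)=Gv\wedge w+v\wedge Gw,\qquad\widehat C(v\wedge w)=Cv\wedge Cw .$$
If $w_i$ are orthonormal eigenvectors of $G$ with eigenvalues $\lambda_i$, then
$$\operatorname{tr}\big(\widehat C\,\widetilde G^{\,r}\big)=\sum_{i<k}\delta_{ik}(C)\,(\lambda_i+\lambda_k)^r,\qquad\delta_{ik}(C)=\det\big([w_i,w_k]^*C[w_i,w_k]\big).$$
Let $\Psi(G,C)$ be the Hankel determinant of order $m(2m-1)$ formed from these traces for $r=0,1,\dots$. It is a polynomial in the entries of $G$ and $C$, homogeneous in $G$. It equals the product of all $\delta_{ik}(C)$ and the squared Vandermonde determinant of the sums $\lambda_i+\lambda_k$.

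Let $J^0$ be the matrix whose blocks all equal $I$, and set $\Psi_*=\Psi(G,J)\Psi(G,J^0)$ for the Gram matrix $G$ of type (ii). Assume $\Psi_*\ne0$. Then $G$ has simple eigenvalues, and the problem is non-degenerate. Next, $W^*J^0W=(\sum_jW_j)^*(\sum_jW_j)$ is invertible, so that the approximant is regular. Finally, $W^*JW\ne0$. By (4.1), $R^*R-I$ is then a non-zero rational function on $\mathbb R$.

Divided differences of $F$ are real-analytic, and so $\Psi_*$ is a real-analytic function on $\mathbb R^{m+n}$. It remains to find one point where it is non-zero.

**Step 3: data chosen independently of the nodes.** Fix distinct support nodes, and introduce parameters $a_j,b_j\in\mathbb R$ and $\rho_j>0$ for $j=1,\dots,m$. We prescribe the value $f_j=F(a_j)$ at $y_j$, and the value $F_j=F(b_j)$ at the test node
$$x_j=y_j+t\mu_j^{1/2}/\rho_j .$$
The remaining $n-m$ test nodes are fixed and carry the value $I$. With $P_j=(F_j-f_j)^*(F_j-f_j)$ we obtain
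$$t^2G=\operatorname{diag}(\rho_1^2P_1,\dots,\rho_m^2P_m)+tG'+O(t^2),$$
where, for $l\ne j$,
$$G'_{lj}=\frac{\rho_j\mu_j^{1/2}}{y_j-y_l}(F_j-f_l)^*(F_j-f_j)+\frac{\rho_l\mu_l^{1/2}}{y_l-y_j}(F_l-f_l)^*(F_l-f_j).$$

We claim that the parameters can be chosen such that the following conditions hold.

1. The sums of two eigenvalues of $\operatorname{diag}(\rho_j^2P_j)$ are pairwise distinct.
2. For $j\ne l$ and all unit eigenvectors $e$ of $P_j$ and $e'$ of $P_l$, we have $e^*J_{jl}e'\ne0$ and $|e^*e'|<1$.
3. For each $j$, the matrix $\Delta_j$ in (4.3) is invertible.

Each condition amounts to the non-vanishing of real-analytic functions on the connected parameter domain. For the first we take a discriminant. For the third we take the numerator of $\det\Delta_j$, which is a rational function of the data.

For the second, let $g_j$ be the gap between the eigenvalues of $P_j$. Its spectral projections are $\frac12\big(I\pm(2P_j-(\operatorname{tr}P_j)I)/g_j\big)$. The product of $|e^*J_{jl}e'|^2(1-|e^*e'|^2)$ over the four pairs of eigenvectors is therefore even in $g_j$ and in $g_l$. It becomes a polynomial in the data after multiplication by powers of $g_j^2$ and $g_l^2$.

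It thus suffices to satisfy the conditions one at a time, and for one $j$ or one pair $(j,l)$ at a time.

For condition 1, take all $P_j=(I-U)^*(I-U)$, which has two distinct positive eigenvalues, and let the $\rho_j$ increase sufficiently fast.

For conditions 2 and 3, take $f_j=F_l=F(a)$, $f_l=F(b)$ and $F_j=F(c)$. Then
$$P_j=2I-V-V^*,\qquad P_l=P,\qquad J_{jl}=I-U,\qquad G'_{lj}=\rho_j\kappa E,$$
with a real $\kappa\ne0$. Since $e'$ is an eigenvector of the invertible matrix $I-U$, condition 2 follows from Step 1.

For condition 3, let $\rho_l=1$, and choose $P_i$ invertible for $i\ne j,l$. As these $\rho_i$ tend to infinity, (4.2) gives $X_i\to0$. As subsequently $\rho_j\to0$, we have $X_l/\rho_j\to-\kappa P^{-1}E$. Hence $\Delta_j/\rho_j\to-\kappa(Y+Y^*)$, which is invertible by (B.1). This proves the claim.

We fix such parameters and let $t\to0$. By condition 1, the sums of two eigenvalues of $G$ are distinct for small $t$, and its eigenvectors converge, up to phases, to those of the diagonal blocks. For two eigenvectors from different blocks,
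$$\delta_{ik}(J)\to-|e^*J_{jl}e'|^2\ne0,\qquad\delta_{ik}(J^0)\to1-|e^*e'|^2\ne0 .$$
For the two eigenvectors from block $j$, Proposition 6 yields
$$\delta_{ik}(J)=t^2\det\Delta_j+o(t^2),\qquad\delta_{ik}(J^0)\to1 .$$
Thus, $\Psi_*\ne0$ for some $t>0$.

**Step 4: data sampled from $F$.** Step 3 provides distinct nodes $\xi_1,\dots,\xi_{m+n}$ and values $F(\zeta_1),\dots,F(\zeta_{m+n})$ with $\Psi_*\ne0$. A trigonometric polynomial is almost periodic [Bo47]: for each $\eta>0$ there is a length $\Lambda_\eta$ such that every interval of this length contains a number $p$ with $\sup_x\|F(x+p)-F(x)\|_2<\eta$.

For any $\Lambda>0$ we can therefore find nodes $\xi_i'$ with
$$|\xi_i'-\Lambda\xi_i|\le\Lambda_\eta,\qquad\|F(\xi_i')-F(\zeta_i)\|_2<\eta .$$
Choose $\eta$ small and then $\Lambda$ large. The matrices $\Lambda^2G$ and $J$ for the samples of $F$ at the nodes $\xi_i'$ are then arbitrarily close to $G$ and $J$ from Step 3. By continuity and homogeneity, $\Psi_*\ne0$ at these nodes. The zero set of a non-trivial real-analytic function has measure zero, which completes the proof. ∎
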